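# A PONTRYAGIN MAXIMUM PRINCIPLE WITHOUT STRONG MEASURABILITY: THE EXACT CLASS OF STATE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krastanov, Ribarska, and Tsachev proved the maximum principle in an arbitrary Banach state space for strongly measurable dynamics and a convex target, under a quasi-solidity condition. We keep quasi-solidity and smoothness in the state, and determine how far the assumption on the time dependence can be weakened. For bounded Pettis integrable dynamics the principle holds in every Banach space. For bounded weak\* measurable dynamics in a dual space $Y^*$, its integral form holds for all problems if and only if $Y$ contains no copy of $\ell_1$. If the control may also act through a vector measure, the integral form holds for all problems if and only if the state space has the Lyapunov convexity property. Among the spaces $\ell_p$, $1\le p<\infty$, it then fails only for $p=2$. For a class of age-structured systems with bounded coefficients and a pointwise terminal constraint, quasi-solidity implies the integral form when the coefficients belong to $H^\kappa$ with $\kappa>1/2$, but not when $\kappa=1/2$.

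**Key words.** Pontryagin maximum principle, weak\* measurability, Lyapunov convexity theorem, narrow operators, age-structured systems

**AMS subject classifications.** 49K27, 49K20, 46G10

## 1. Introduction

Since the example of Egorov [3] it has been known that the maximum principle with terminal constraints needs an extra hypothesis in infinite dimensions. In the work of Fattorini [4] and in the book of Li and Yong [12] this hypothesis is finite codimensionality, accompanied by a restriction on the norm of the state space. Krastanov, Ribarska, and Tsachev [11] removed the restriction on the norm and weakened finite codimensionality to quasi-solidity. Later work has treated manifolds [10], related finite codimensionality to controllability [14], and produced abstract multiplier rules in which a suitable set of variations is part of the assumptions [1], [13].

To construct these variations one switches the control on a small, well spread set of times. The link between this construction and Lyapunov's convexity theorem goes back to Halkin [7]. For Bochner integrable functions an approximate Lyapunov theorem holds in every Banach space [19], and lemmas of this kind are used in [10], [11], and [12]. They require the dynamics to be strongly measurable in time.

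This is a serious restriction in $L_\infty$, the space which motivated [11]. Even $t\mapsto 1_{[0,t]}$ is not strongly measurable there. For this reason the age-structured example in [11, section 4] needs a special change of variables and a special extension of the dynamics, and only some of the jointly measurable controls are admitted. One would like to replace strong measurability by weak\* measurability.

We show that this can be done in $Y^*$ exactly when $Y$ does not contain $\ell_1$. In particular, it cannot be done in $L_\infty$. The statement concerns the integral form of the principle, and also the pointwise form when $Y$ and the control set are separable. It follows from two general results. The first is a maximum principle in which strong measurability is replaced by *narrowness* of the velocity increments along the optimal trajectory. The second says that every vector measure which is not narrow generates a counterexample. These results also settle the cases of Pettis integrable dynamics and of controls acting through a vector measure. To our knowledge, the resulting characterizations of state spaces are new.

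The Banach space tools are known. Narrow operators were introduced by Plichko and Popov, and the exhaustion argument in Step 6 comes from Rosenthal's work on sign-embeddings; see [16]. Their connection with Lyapunov's theorem was developed by Kadets and Popov [8]. For the relation between $\ell_1$ and compact ranges of weak\* integrals, see [18]. Instead of Ekeland's principle we use an iteration of Lyusternik–Graves type [6]. It changes the control at most once at each instant, which is why narrowness is needed only along the optimal trajectory.

Section 2 contains the statements and section 3 their proofs. Section 4 treats an age-structured model with the terminal constraint of [11].

## 2. Statement of the problem and formulation of the main results

Let $I=[0,T]$, and write $|E|$ for Lebesgue measure. Let $X$ and $Z$ be real Banach spaces. Products carry the maximum norm. Fix a linear subspace $\Gamma\subset X^*$ such that $\|x\|=\sup\{\langle\gamma,x\rangle:\gamma\in\Gamma,\ \|\gamma\|\le1\}$ for all $x\in X$.

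A bounded function $h:I\to X$ is *$\Gamma$-integrable* if all $\langle\gamma,h\rangle$, $\gamma\in\Gamma$, are measurable and each measurable $E$ admits an element $\int_Eh\in X$ with $\langle\gamma,\int_Eh\rangle=\int_E\langle\gamma,h\rangle$ for all $\gamma\in\Gamma$. Bounded strongly measurable functions always qualify. For $\Gamma=X^*$ this is the Pettis integral. For $X=Y^*$ and $\Gamma=Y$, every bounded weak\* measurable function qualifies.

A *vector measure* will be a countably additive Banach space valued function on the Lebesgue subsets of $I$ which vanishes on null sets. For such an $m$ and a measurable $r:I\to[-1,1]$,
$$\Big\|\int_E r\,dm\Big\|\le 2\sup_{B\subset E}\|m(B)\|. \tag{2.1}$$
The right-hand side is bounded and tends to zero with $|E|$ [2, Chap. I].

We study the problem
$$J(u,v):=\int_0^Tf^0(t,x(t),u(t),v)\,dt\to\min \tag{2.2}$$
subject to
$$x(t)=\varphi(v)+\int_0^tf(s,x(s),u(s),v)\,ds+\int_0^t\beta(u(s))\,dm(s),\qquad x(T)\in S. \tag{2.3}$$
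Here $v\in\mathcal V$, and $u$ belongs to the set $\mathcal U$ of strongly measurable maps $I\to U$. Put $F=(f,f^0)$, with values in $X\times\mathbb R$. We assume the following.

**(A1)** The set $S\subset X$ is closed and convex, $\mathcal V\subset Z$ is bounded, closed, and convex, and $U$ is a metric space.

**(A2)** For fixed $(x,u,v)$, the function $f$ is $\Gamma$-integrable and $f^0$ is measurable in $t$. For fixed $t$, the map $F$ is continuous. For fixed $(t,u)$, it is continuously Fréchet differentiable in $(x,v)$. For some $M$,
$$\|F_x\|\le M,\qquad \|F\|+\|F_v\|\le M(1+\|x\|)\quad\text{on } I\times X\times U\times\mathcal V.$$
The map $\varphi:Z\to X$ is $C^1$, $\beta:U\to[-1,1]$ is continuous, and $m$ is an $X$-valued vector measure.

The setting of [11] corresponds to $m=0$ and strongly measurable $f$.

Let $(\bar x,\bar u,\bar v)$ be an optimal triple. A bar on a function denotes evaluation along it. For $u\in\mathcal U$ define
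$$\nu_u(E)=(\mu_u(E),\mu^0_u(E)):=\int_E\big(F(t,\bar x,u,\bar v)-\bar F\big)dt+\Big(\int_E(\beta(u)-\beta(\bar u))\,dm,\ 0\Big).$$
For $p=(u,v)\in\mathcal U\times\mathcal V$, let $(z_p,z_p^0)$ solve
$$(z_p,z^0_p)(t)=\big(\varphi'(\bar v)(v-\bar v),0\big)+\nu_u([0,t])+\int_0^t\big(\bar F_xz_p+\bar F_v(v-\bar v)\big)ds. \tag{2.4}$$
Let $\mathcal P$ be the convex hull of the points $z_p(T)$. The key hypothesis of [11] is the following.

**(A3)** The set $\mathcal P-S$ is *quasi-solid*: its closure has an interior point relative to its closed affine hull.

**Definition 2.1.** The *integral principle* holds if there is a nonzero pair $(\psi_0,\psi_T)\in(-\infty,0]\times X^*$ such that, for all $x\in S$ and $p\in\mathcal U\times\mathcal V$,
$$\langle\psi_T,x-\bar x(T)\rangle\ge0,\qquad \langle\psi_T,z_p(T)\rangle+\psi_0z_p^0(T)\le0. \tag{2.5}$$

For $m=0$, the *pointwise principle* replaces the second inequality by the existence of $\psi\in C(I;X^*)$ such that $H:=\langle\psi(t),f\rangle+\psi_0f^0$ satisfies
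$$\langle\psi(t),x\rangle=\langle\psi_T,x\rangle+\int_t^T\bar H_x(s)x\,ds\qquad(x\in X), \tag{2.6}$$
$$\bar H(t)=\max_{u\in U}H(t,\bar x(t),u,\bar v)\quad\text{a.e.}, \tag{2.7}$$
$$\langle\psi(0),\varphi'(\bar v)(v-\bar v)\rangle+\int_0^T\bar H_v(v-\bar v)\,dt\le0\qquad(v\in\mathcal V). \tag{2.8}$$

Condition (2.5) is equivalent to inequality (3.19) of [11].

**Definition 2.2.** A *sign on* a measurable set $A$ is a measurable function $r$ with $|r|=1_A$. A vector measure $\mu$ is *narrow* if, for every measurable $A$, the infimum of $\|\int r\,d\mu\|$ over the signs on $A$ is zero.

**Theorem 2.3.** *Assume (A1)–(A3). If $\mu_u$ is narrow for every $u\in\mathcal U$, then the integral principle holds.*

**Theorem 2.4.** *Let $\mu$ be an $X$-valued vector measure which is not narrow. There exist a measurable set $A$, a vector $e\in X$, and a closed convex cone $S$ with nonempty interior such that, for $U=\{-1,0,1\}$, the problem*
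$$-\int_Au^2dt\to\min,\qquad x(t)=\int_{A\cap[0,t]}u\,d\mu+e\int_{A\cap[0,t]}u^2ds,\qquad x(T)\in S, \tag{2.9}$$
*has the optimal control $\bar u=0$, satisfies (A1)–(A3), and violates the integral principle.*

The space $X$ has the *Lyapunov property* if the range of every nonatomic countably additive $X$-valued measure on a $\sigma$-algebra has convex closure. We call a principle *valid* for a class of problems if it holds at every optimal triple of every problem in the class for which (A1)–(A3) are satisfied.

**Theorem 2.5.**

(a) *Let $X$ be arbitrary, $\Gamma=X^*$, and $m=0$. The integral principle is valid. So is the pointwise principle for separable $U$.*

(b) *Let $X=Y^*$, $\Gamma=Y$, and $m=0$. The integral principle is valid if and only if $Y$ has no subspace isomorphic to $\ell_1$. If $Y$ is separable, the same equivalence holds for the pointwise principle with separable $U$.*

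(c) *Fix $X$ and $\Gamma$, and allow arbitrary $m$. The integral principle is valid if and only if $X$ has the Lyapunov property. In particular, it is valid in $c_0$ and in $\ell_p$ for $1\le p<\infty$, $p\ne2$, but not in $\ell_2$.*

(d) *Let $X$ be an infinite-dimensional Hilbert space. The integral principle is valid for the problems with $\|m(E)\|=o(|E|^{1/2})$ as $|E|\to0$. It is not valid for those with $\|m(E)\|\le|E|^{1/2}$.*

**Remark 2.6.** These equivalences concern classes of problems. We do not claim that narrowness is necessary for each individual problem. The counterexamples proving them have targets with nonempty interior, so assuming finite codimensionality in place of (A3) would not remove them.

## 3. Proof of the main results

Steps 1–5 prove Theorem 2.3, Step 6 proves Theorem 2.4, and Steps 7–8 prove Theorem 2.5.

**Step 1. Weak integrals and trajectories.** The norm of a $\Gamma$-integrable function need not be measurable. We only use two facts. The first is that $\|\int_Eh\|\le\int_Ek$ whenever $k$ is measurable and $\|h\|\le k$. The second is the following lemma.

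**Lemma 3.1.** *Let uniformly bounded $\Gamma$-integrable functions $h_n$ converge in norm, almost everywhere, to a bounded function $h$. Then $h$ is $\Gamma$-integrable and $\sup_E\|\int_E(h_n-h)\|\to0$.*

*Proof.* For any sequence $\gamma_n$ in the unit ball of $\Gamma$, dominated convergence gives $\int|\langle\gamma_n,h_n-h\rangle|\to0$. Hence $\int|\langle\gamma,h_n-h\rangle|\to0$ uniformly on that ball. The vectors $\int_Eh_n$ are therefore Cauchy uniformly in $E$, and their limit is $\int_Eh$. ∎

Approximating $x\in C(I;X)$ and $u\in\mathcal U$ by finitely valued functions, we see that $f(\cdot,x(\cdot),u(\cdot),v)$ is $\Gamma$-integrable. The integrands in (2.4) are bounded limits of difference quotients, so they are integrable too. Picard iteration now gives unique continuous solutions of (2.4) and of the state equation in (2.3). We denote the latter by $x_p$.

Set $\bar p=(\bar u,\bar v)$ and
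$$\Phi(p)=\big(x_p(T)-\bar x(T),\,J(p)-J(\bar p)\big),\qquad\Lambda(p)=(z_p,z_p^0)(T).$$
By linearity of (2.4) and Gronwall's inequality,
$$\Lambda(u,v)=G_1\big(\nu_u([0,\cdot])\big)+G_2(v-\bar v), \tag{3.1}$$
where $G_1$ and $G_2$ are bounded linear operators on $C(I;X\times\mathbb R)$ and on $\operatorname{span}(\mathcal V-\bar v)$, respectively.

**Step 2. Narrow measures.** The next facts are standard in substance (cf. [8], [16]).

**Lemma 3.2.**

(i) *If $\mu$ is narrow and $\chi$ is an $\mathbb R^k$-valued vector measure, then $(\mu,\chi)$ is narrow.*

(ii) *If $\nu$ is narrow, $A$ is measurable, $\rho\in[0,1]$, and $\varepsilon>0$, then some measurable $E\subset A$ satisfies*
$$\sup_{t\in I}\|\nu(E\cap[0,t])-\rho\,\nu(A\cap[0,t])\|\le\varepsilon.$$

(iii) *A vector measure with relatively compact range is narrow.*

*Proof.* (i) Use the Euclidean norm on $\mathbb R^k$, and let $c$ be the total variation of $\chi$. Split $A$ into $n$ sets, on each of which the variation of $\chi$ is at most $c/n$. Choose signs $r_j$ on these sets with $\|\int r_j\,d\mu\|\le n^{-2}$. By the parallelogram law, some sum $r=\sum\pm r_j$ satisfies $|\int r\,d\chi|\le c/\sqrt n$. Also $\|\int r\,d\mu\|\le1/n$.

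(ii) A sign with small integral splits a set $B$ into two parts whose measures are close to $\nu(B)/2$. By repeated splitting, $\rho\nu(B)$ is a limit of values $\nu(E)$ with $E\subset B$. Divide $I$ into $n$ intervals $I_j$ so short that $\|\nu(B)\|\le\varepsilon/4$ whenever $B\subset I_j$. Choose $E_j\subset A\cap I_j$ with $\|\nu(E_j)-\rho\nu(A\cap I_j)\|\le\varepsilon/(2n)$, and take $E=\bigcup E_j$.

(iii) Let $r_n$ be pairwise orthogonal signs on $A$. They tend weak\* to zero in $L_\infty(I)$, so $\int r_n\,d\mu\to0$ weakly. These vectors are differences of elements of the range. Hence they lie in a compact set and tend to zero in norm. ∎

**Step 3. Linearization near the optimal control.** For $p=(u,v)$ and $q=(u',v')$ put
$$d(p,q)=|\{u\ne u'\}|+\sup_{t}\|(\nu_u-\nu_{u'})([0,t])\|+\|v-v'\|.$$
By (3.1), $\Lambda$ is Lipschitz with respect to $d$.

**Lemma 3.3.** *For every $\varepsilon>0$, all $p$ and $q$ sufficiently $d$-close to $\bar p$ satisfy*
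$$\|\Phi(p)-\Phi(q)-\Lambda(p)+\Lambda(q)\|\le\varepsilon\,d(p,q).$$

*Proof.* We work near $\bar p$, where $\varphi$ is Lipschitz, and write $c$ for constants. Put
$$R(t,x,u,v)=F(t,x,u,v)-F(t,\bar x(t),u,\bar v).$$
The increment of the pair (state, accumulated cost) at time $t$ is
$$y_p(t)=(\varphi(v)-\varphi(\bar v),0)+\nu_u([0,t])+\int_0^tR(s,x_p,u,v)\,ds. \tag{3.2}$$
Since $\|R\|\le c(\|x-\bar x(t)\|+\|v-\bar v\|)$, Gronwall's inequality gives $\|x_p-\bar x\|_\infty\le c\,d(p,\bar p)$. Next,
$$R(\cdot,x_p,u,v)-R(\cdot,x_q,u',v')=\bar F_x(x_p-x_q)+\bar F_v(v-v')+h+k, \tag{3.3}$$
where
$$h=F(\cdot,x_p,u,v)-F(\cdot,x_q,u,v')-\bar F_x(x_p-x_q)-\bar F_v(v-v'),$$
$$k=R(\cdot,x_q,u,v')-R(\cdot,x_q,u',v').$$
We have $\|h(t)\|\le c(\|x_p(t)-x_q(t)\|+\|v-v'\|)$. The function $k$ vanishes where $u=u'$ and is bounded by $c\,d(q,\bar p)$. A second application of Gronwall's inequality gives $\|x_p-x_q\|_\infty\le c\,d(p,q)$.

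Now subtract the equations (2.4) for $p$ and $q$ from the corresponding equations (3.2). By (3.3) and Gronwall's inequality, the expression in the lemma is at most
$$c\Big(\|\varphi(v)-\varphi(v')-\varphi'(\bar v)(v-v')\|+d(q,\bar p)\,d(p,q)+\sup_t\Big\|\int_0^th\Big\|\Big).$$
The first two terms are $o(d(p,q))$ as $p,q\to\bar p$.

For the third, take any sequences $p_n,q_n\to\bar p$ with $d(p_n,q_n)>0$, and let $h_n$ be the corresponding functions. After passing to a subsequence, $\sum|\{u_n\neq\bar u\}|<\infty$. Thus for almost every $t$ we have $u_n(t)=\bar u(t)$ for large $n$. For such $t$, continuous differentiability of $F(t,\cdot,\bar u(t),\cdot)$ gives $h_n(t)/d(p_n,q_n)\to0$. These quotients are uniformly bounded, so Lemma 3.1 applies. ∎

**Step 4. Control variations on unused times.** From now until the end of Step 5, every $\mu_u$ is narrow. Put
$$\eta(\tau)=\sup\{\|\nu_u(E)\|:u\in\mathcal U,\ |E|\le\tau\}.$$
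By (A2) and (2.1), $\eta$ is bounded and $\eta(\tau)\to0$ as $\tau\to0$.

**Lemma 3.4.** *Let $u,u^1,\dots,u^k\in\mathcal U$, let $\lambda_i\ge0$ have sum one, and let $\rho\in(0,1]$. Put $B=\{u\ne\bar u\}$. There is $u'\in\mathcal U$ such that $u'=u$ on $B$, $|\{u'\ne u\}|\le2T\rho$, and*
$$\sup_t\Big\|\Big(\nu_{u'}-\nu_u-\rho\sum_i\lambda_i\nu_{u^i}\Big)([0,t])\Big\|\le\rho\big(\rho+\eta(|B|+2T\rho)\big).$$

*Proof.* The measures $(\nu_{u^i},|\cdot|)$ are narrow by Lemma 3.2(i). Apply Lemma 3.2(ii) to them successively, with fraction $\rho\lambda_i$ and error $\min\{\rho^2,T\rho\}/k$, to obtain
$$E_i\subset A_i:=I\setminus(B\cup E_1\cup\dots\cup E_{i-1}).$$
Then $\sum|E_i|\le2T\rho$. Let $u'=u^i$ on $E_i$ and $u'=u$ elsewhere. Since $u=\bar u$ on each $E_i$,
$$(\nu_{u'}-\nu_u)([0,t])=\sum_i\nu_{u^i}(E_i\cap[0,t]).$$
This sum is within $\rho^2$ of $\rho\sum\lambda_i\nu_{u^i}(A_i\cap[0,t])$. The estimate follows because $|I\setminus A_i|\le|B|+2T\rho$. ∎

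**Step 5. Separation and iteration.** Define
$$\mathcal Q=\operatorname{co}\Lambda(\mathcal U\times\mathcal V),\qquad D=(S-\bar x(T))\times(-\infty,0],\qquad C=\overline{\mathcal Q-D}.$$
The set $\mathcal Q$ is bounded, and both $\mathcal Q$ and $D$ contain zero. The integral principle says exactly that some nonzero continuous functional is nonpositive on $C$. Suppose that there is no such functional.

Then $\mathcal P-S+\bar x(T)$ has dense span, since an annihilating functional could be used with $\psi_0=0$. By (A3), the closure of this set contains an open ball $O$. As $\mathcal Q$ is bounded, $O\times(c,\infty)\subset C$ for large $c$. Thus $C$ has nonempty interior, and the separation theorem forces $0\in\operatorname{int}C$. Let $C$ contain the closed ball of radius $\delta>0$ about zero.

Take a small $\tau\in(0,1/2]$, specified below, and put $\rho_n=2^{-n}\tau$. We construct $p_n=(u_n,v_n)\in\mathcal U\times\mathcal V$ and $\xi_n\in D$ such that
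$$e_n:=\xi_n-(0,\tau\delta)-\Phi(p_n)\quad\text{satisfies}\quad\|e_n\|\le\delta\rho_n. \tag{3.4}$$
Start with $p_0=\bar p$ and $\xi_0=0$. Given (3.4), choose $\zeta=\sum\lambda_i\Lambda(u^i,v^i)\in\mathcal Q$ and $\xi\in D$ with
$$\|e_n/\rho_n-\zeta+\xi\|\le\delta/4.$$
The vectors $\xi$ chosen in this way are bounded independently of $n$. Obtain $u_{n+1}$ from $u_n$ by Lemma 3.4 with $\rho=\rho_n$, and put
$$v_{n+1}=v_n+\rho_n\Big(\sum\lambda_iv^i-\bar v\Big),\qquad\xi_{n+1}=\xi_n+\rho_n\xi.$$
Since $\sum\rho_n\le1$, convexity gives $v_{n+1}\in\mathcal V$ and $\xi_{n+1}\in D$.

Lemma 3.4 gives $d(p_{n+1},p_n)\le K\rho_n$, with $K$ independent of $n$ and $\tau$. Hence all constructed points lie within $2K\tau$ of $\bar p$. The same lemma and (3.1) yield
$$\|\Lambda(p_{n+1})-\Lambda(p_n)-\rho_n\zeta\|\le\|G_1\|\big(\tau+\eta(4T\tau)\big)\rho_n.$$
We fix $\tau$ so small that $\|G_1\|(\tau+\eta(4T\tau))\le\delta/8$ and that Lemma 3.3 applies with $\varepsilon=\delta/(8K)$ within distance $2K\tau$ of $\bar p$. Then
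$$\|e_{n+1}\|=\|e_n+\rho_n\xi-\Phi(p_{n+1})+\Phi(p_n)\|\le\Big(\frac\delta4+\frac\delta8+\frac\delta8\Big)\rho_n=\delta\rho_{n+1}.$$
This completes the induction.

The sequences $v_n$ and $\xi_n$ converge to some $v_\infty\in\mathcal V$ and $\xi_\infty\in D$. For each $t$, the value $u_n(t)$ changes at most once. The pointwise limit $u_\infty$ is pieced together from countably many controls on measurable sets, so it belongs to $\mathcal U$. Moreover, $|\{u_n\ne u_\infty\}|\to0$ and
$$\sup_t\|(\nu_{u_n}-\nu_{u_\infty})([0,t])\|\le2\eta(|\{u_n\ne u_\infty\}|)\to0.$$
Thus $d(p_n,p_\infty)\to0$ for $p_\infty=(u_\infty,v_\infty)$. Lemma 3.3 and (3.4) give $\Phi(p_\infty)=\xi_\infty-(0,\tau\delta)$. Therefore $x_{p_\infty}(T)\in S$ and $J(p_\infty)\le J(\bar p)-\tau\delta$, contrary to optimality. Theorem 2.3 is proved.

**Step 6. A counterexample from every measure which is not narrow.** Choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put $\pi x=x-\langle e^*,x\rangle e$. If $\pi\mu$ were narrow, Lemma 3.2(i) would make $(\pi\mu,e^*\mu)$, and hence $\mu$, narrow. So there are $A_0$ and $\delta>0$ such that
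$$\Big\|\int r\,d(\pi\mu)\Big\|>\delta|A_0|\quad\text{for every sign } r\text{ on }A_0. \tag{3.5}$$

Take a maximal disjoint family of sets $B_j\subset A_0$ of positive measure which carry signs $r_j$ with $\|\int r_j\,d(\pi\mu)\|\le\delta|B_j|$. It is at most countable. The set $A=A_0\setminus\bigcup B_j$ has positive measure, since otherwise $\sum r_j$ would contradict (3.5). By maximality,
$$\Big\|\int r\,d(\pi\mu)\Big\|\ge\delta|B|\quad\text{for every sign } r\text{ on any } B\subset A.$$
Passing to a subset of $A$ of positive measure, we may assume that the density of $e^*\mu$ is bounded on $A$ by some $K$. Set
$$S=\{x:\ 2(K+1)\|\pi x\|\le\delta\langle e^*,x\rangle\}.$$
This closed convex cone has $e$ in its interior. Hence (2.9) satisfies (A1)–(A3), with $m=\mu(\cdot\cap A)$ and $\beta(u)=u$.

For a control $u$, put $B=A\cap\{u\ne0\}$. Then
$$\|\pi x(T)\|\ge\delta|B|,\qquad\langle e^*,x(T)\rangle\le(K+1)|B|.$$
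Thus $x(T)\in S$ only if $|B|=0$, and $\bar u=0$ is optimal.

Suppose that (2.5) holds with $\psi_0\le0$. Adding its second inequality for $u\equiv1$ and $u\equiv-1$ gives
$$\langle\psi_T,e\rangle-\psi_0\le0. \tag{3.6}$$
Both $\langle\psi_T,e\rangle$ and $-\psi_0$ are nonnegative, so both vanish. A functional which is nonnegative on $S$ and vanishes at an interior point is zero. Hence $(\psi_0,\psi_T)=0$, and Theorem 2.4 is proved.

**Step 7. Pettis integrable dynamics.** Stegall's theorem (see [5], [18]) states that an indefinite Pettis integral on a finite perfect measure space, in particular on $I$, has relatively compact range. Lemma 3.2(iii) and Theorem 2.3 therefore give the integral principle in Theorem 2.5(a).

If $\psi$ is norm continuous and $h$ is weakly measurable, then $\langle\psi,h\rangle$ is measurable. Hence Picard iteration in $C(I;X^*)$ solves (2.6). Write $z_p(t)=z_p(0)+\int_0^th$, where $h$ is bounded and Pettis integrable. For a partition $(t_j)$ of $I$, the difference $\langle\psi_T,z_p(T)\rangle-\langle\psi(0),z_p(0)\rangle$ equals
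$$\sum_j\int_{t_j}^{t_{j+1}}\big(\langle\psi(t_{j+1}),h(s)\rangle-\bar H_x(s)z_p(t_j)\big)ds.$$
Letting the mesh tend to zero and using (2.4), we obtain
$$\langle\psi_T,z_p(T)\rangle+\psi_0z^0_p(T)=\langle\psi(0),z_p(0)\rangle+\int_0^T\big(H(t,\bar x,u,\bar v)-\bar H+\bar H_v(v-\bar v)\big)dt.$$
The choice $u=\bar u$ gives (2.8). Next take $v=\bar v$, and let $u$ equal a constant $u_0$ on an arbitrary measurable set and $\bar u$ elsewhere. It follows that $H(t,\bar x(t),u_0,\bar v)\le\bar H(t)$ almost everywhere. If $U$ is separable, a countable dense set of values $u_0$ and continuity give (2.7). This proves (a).

**Step 8. Identifying the state spaces.**

*Proof of (b).* Suppose that $Y$ does not contain $\ell_1$. By Rosenthal's theorem [17], every bounded sequence in $Y$ has a weakly Cauchy subsequence. Let $h:I\to Y^*$ be bounded and weak\* measurable. Dominated convergence shows that
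$$W:Y\to L_1(I),\qquad Wy=\langle h(\cdot),y\rangle,$$
is compact. Hence the vectors $\int_Eh=W^*1_E$ form a relatively compact set. Lemma 3.2(iii) and Theorem 2.3 give the integral principle.

If $Y$ is also separable, every element of $Y^{**}$ is the weak\* limit of a bounded sequence in $Y$ [15]. By dominated convergence, the weak\* integrals are then Pettis integrals, and (a) applies.

Conversely, let $(y_n)\subset Y$ be equivalent to the unit vector basis of $\ell_1$. Let $(\alpha_n)$ be $L_1$-dense in the unit ball of $L_\infty(I)$. The assignment $y_n\mapsto\alpha_n$ defines a bounded operator on the closed span of the $y_n$. Since $L_\infty(I)$ is an injective Banach space, it extends to a bounded operator $W:Y\to L_\infty(I)$.

Let $\ell$ be a linear lifting, that is, a linear isometric choice of bounded, everywhere defined representatives of the elements of $L_\infty(I)$. The formula $\langle b(t),y\rangle=\ell(Wy)(t)$ defines a bounded weak\* measurable function $b$. For every sign $r$ on $I$,
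$$\Big\|\int rb\,dt\Big\|\ \sup_n\|y_n\|\ge\sup_n\int r\alpha_n\,dt=T.$$
Thus $\mu(E)=\int_Eb$ is not narrow.

Problem (2.9) for this measure can be written with $m=0$ and $f=1_A(t)(ub(t)+u^2e)$. It violates the integral principle. It also violates the pointwise principle. Indeed, (2.6) makes $\psi$ constant, and (2.7) at one point of $A$, tested with $u=\pm1$, again gives (3.6).

*Proof of (c).* Let $X$ have the Lyapunov property. For any vector measure $\mu$ and any $A$, the vector $\mu(A)/2$ is then a limit of values $\mu(E)$ with $E\subset A$. So all vector measures are narrow, and Theorem 2.3 applies.

Otherwise, let $\mu$ be a nonatomic measure, on some $\sigma$-algebra, whose range has nonconvex closure. Since
$$\tfrac12\big(\mu(E)+\mu(E')\big)=\mu(E\cap E')+\tfrac12\mu(E\triangle E'),$$
there is a set $A$ such that $\mu(A)/2$ is not a limit of values on subsets of $A$. By the Bartle–Dunford–Schwartz theorem [2], some finite positive measure has the same null sets as $\mu$. It is nonatomic, so a measurable map $A\to I$ carries it to a multiple of Lebesgue measure. The image of $\mu|_A$ under this map, extended to the Lebesgue sets, is a vector measure which is not narrow. Theorem 2.4 applies.

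Kadets and Schechtman [9] proved that $c_0$ and $\ell_p$, $1\le p<\infty$, $p\neq2$, have the Lyapunov property. The case of $\ell_2$ is covered by (d).

*Proof of (d).* If $\|m(E)\|=o(|E|^{1/2})$, then the same holds for each $\mu_u$ by (2.1). Split $A$ into $n$ sets $A_j$ of equal measure. For suitable signs,
$$\Big\|\sum\pm\mu_u(A_j)\Big\|^2\le\sum\|\mu_u(A_j)\|^2\to0\qquad(n\to\infty).$$
So $\mu_u$ is narrow, and Theorem 2.3 applies.

On the other hand, $X$ contains $L_2(I)$ isometrically. The classical measure $\mu(E)=1_E\in L_2(I)$ has $\|\mu(E)\|=|E|^{1/2}$, and $\|\int r\,d\mu\|=\sqrt T$ for every sign on $I$. Theorem 2.4 completes the proof. ∎

## 4. An example: Age-structured systems with a common control

On $Q=[0,T]\times[0,\omega]$, where $T>\omega$, consider
$$L_t+L_s=-\Big(w(t,s)+\sum_{j=1}^ka_j(t,s)\beta_j(u(t))\Big)L+N(t,s), \tag{4.1}$$
$$L(t,\omega)=g(t)\quad\text{for almost all }t\in[\omega,T]. \tag{4.2}$$
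The functions $a_j$, $N$, $g$ and the prescribed values $L(0,\cdot)$, $L(\cdot,0)$ are bounded and Borel. The functions $\beta_j$ are bounded and continuous on $U$. The distributed control $w$ is any Borel function with values in a fixed compact interval.

With constant $\beta_j$, these equations have the form of the education model in [11]. The additional control $u(t)$ represents a policy applied to all ages at once.

For a function $a$ on $Q$ and a cohort $\sigma\in\Sigma=[-\omega,T]$, put $\tilde a(t,\sigma)=a(t,t-\sigma)$ if $0\le t-\sigma\le\omega$, and $\tilde a(t,\sigma)=0$ otherwise. Take $X=L_\infty(\Sigma)$, $\Gamma=L_1(\Sigma)$, and $m=0$. We treat $w$ as the parameter $v$, in the space $Z$ of bounded Borel functions on $Q$ with the supremum norm. Set
$$f(t,x,u,w)=-\Big(\tilde w(t,\cdot)+\sum_j\tilde a_j(t,\cdot)\beta_j(u)\Big)x+\tilde N(t,\cdot).$$
The initial state is $L(0,-\sigma)$ for $\sigma<0$ and $L(\sigma,0)$ for $\sigma>0$. The target is
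$$S=\{x:\ x(\sigma)=g(\sigma+\omega)\text{ a.e. on }[0,T-\omega]\}.$$

These data satisfy (A1) and (A2). By Fubini's theorem, (2.3) amounts to solving (4.1) along the characteristics subject to (4.2). Note that $t\mapsto\tilde a(t,\cdot)$ is not strongly measurable even for $a\equiv1$.

**Theorem 4.1.**

(a) *Suppose that, after removing a null set of cohorts, each family $\{\tilde a_j(\cdot,\sigma)\}_\sigma$ is relatively compact in $L_1(I)$. Then, for every cost satisfying (A2), the integral principle holds at every optimal triple satisfying (A3). The compactness condition holds for bounded $a_j\in H^\kappa(Q)$ with $\kappa>1/2$, and for products of bounded Borel functions of $s$, of $t$, and of $t-s$.*

(b) *There is a problem (2.2), (4.1), (4.2) with bounded $a_j\in H^{1/2}(Q)$ and an optimal triple which satisfies (A1)–(A3) but violates the integral principle. In this problem $0\in\operatorname{int}(\mathcal P-S+\bar x(T))$.*

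*Proof.* (a) The vector $\int r\,d\mu_u$ is the function $\sigma\mapsto\int_Ir\,h_\sigma\,dt$, where
$$h_\sigma(t)=-\bar x(t,\sigma)\sum_j\tilde a_j(t,\sigma)\big(\beta_j(u(t))-\beta_j(\bar u(t))\big).$$
The functions $\bar x(\cdot,\sigma)$ are uniformly bounded and equi-Lipschitz. Hence, outside a null set of cohorts, the $h_\sigma$ form a relatively compact subset of $L_1(I)$. Pairwise orthogonal signs on a set $A$, regarded as functionals on $L_1(I)$, tend to zero uniformly on this subset. So $\mu_u$ is narrow, and Theorem 2.3 applies.

A function $a\in H^\kappa(Q)$ extends to an element of $H^\kappa(\mathbb R^2)$. For $\kappa>1/2$ this extension belongs, in the variables $(t,\sigma)$, to $H^\kappa(\mathbb R_\sigma;L_2)\subset C(\mathbb R_\sigma;L_2)$. Multiplying by $1_{[\sigma,\sigma+\omega]\cap I}$ shows that $\sigma\mapsto\tilde a(\cdot,\sigma)\in L_1(I)$ agrees almost everywhere with a continuous map on $\Sigma$. For products, compactness follows from continuity of translations in $L_1$.

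(b) Choose $\alpha_n\in C_c^\infty(\mathbb R)$, $n\ge1$, with $|\alpha_n|\le1$, such that every measurable function $[0,2]\to[-1,1]$ is the $L_1(0,2)$-limit of a subsequence. Choose $\theta_n\in C_c^\infty(0,1)$ with disjoint supports and $0\le\theta_n\le1$, such that $\theta_n=1$ near $4^{-n}$ and near $1-4^{-n}$, and
$$\|\alpha_n\|_{H^{1/2}(\mathbb R)}\|\theta_n\|_{H^{1/2}(\mathbb R)}\le2^{-n}.$$
This is possible because points have zero $H^{1/2}(\mathbb R)$-capacity. Explicitly, one may use traces on a line of smooth logarithmic cutoffs, whose supports and $H^1(\mathbb R^2)$-norms can be made arbitrarily small. Put
$$a(t,s)=\sum_n\alpha_n(t)\theta_n(t-s).$$
Then $|a|\le1$. The Fourier transform gives $\|\alpha\otimes\theta\|_{H^{1/2}}\le\|\alpha\|_{H^{1/2}}\|\theta\|_{H^{1/2}}$, and invertible linear changes of variables preserve $H^{1/2}(\mathbb R^2)$. Hence $a\in H^{1/2}(Q)$.

Take $\omega=1$, $T=2$, $U=[-3,3]$, and $1\le w\le10$. Consider the problem
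$$\int_0^2(u^4-2u^2)\,dt\to\min,$$
$$L_t+L_s=-\big(w+au+\tfrac12u^2\big)L,\qquad L(0,\cdot)=L(\cdot,0)=1,\qquad g=e^{-10}.$$
The rate in parentheses is always positive. Constraint (4.2) reads
$$\int_\sigma^{\sigma+1}\big(\tilde au+\tfrac12u^2\big)dt=\int_\sigma^{\sigma+1}(10-\tilde w)\,dt\quad\text{for almost all }\sigma\in[0,1]. \tag{4.3}$$
It is satisfied by $(\bar u,\bar w)=(0,10)$. It is also satisfied by every Borel $u$ with $2\le|u|\le3$, together with $w=10-au-u^2/2$.

Let $(u,w)$ be feasible. The right-hand side of (4.3) is nonnegative. By continuity in $\sigma$ where $\theta_n=1$,
$$\int_\sigma^{\sigma+1}\big(\alpha_nu+\tfrac12u^2\big)dt\ge0\quad\text{for }\sigma=4^{-n}\text{ and }\sigma=1-4^{-n}.$$
Pass to a subsequence along which $\alpha_n\to-\operatorname{sign}u$ in $L_1(0,2)$, and add the two limiting inequalities. This gives $\int_0^2|u|\le\frac12\int_0^2u^2$. Since
$$u^4-12u^2+16|u|=|u|(|u|-2)^2(|u|+4)\ge0,$$
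we obtain $J(u,w)\ge2\int_0^2u^2$. Thus $(0,10)$ is optimal, and every optimal pair has $u=0$ almost everywhere.

For $p=(u,w)$ and $\sigma\in[0,1]$, equation (2.4) gives
$$z_p(2)(\sigma)=e^{-10}\int_\sigma^{\sigma+1}\big(10-\tilde w-\tilde au-\tfrac12u^2\big)dt,\qquad z_p^0(2)=\int_0^2(u^4-2u^2)\,dt.$$
Let $h$ be a Borel function on $\Sigma$ with $|h|\le1/2$. Take $w(t,s)=19/2-h(t-s)$, and average the variations for $u\equiv1$ and $u\equiv-1$. The state component of the average equals $e^{-10}h$ on $[0,1]$, and its cost component equals $-2$.

The set $S-\bar x(2)$ consists of all functions vanishing on $[0,1]$. Hence $e^{-10}h\in\mathcal P-S+\bar x(2)$ for every such $h$. So zero is an interior point of this set, and (A3) holds. Finally, (2.5) implies
$$e^{-10}\langle\psi_T,h\rangle-2\psi_0\le0\quad\text{whenever }\|h\|_\infty\le1/2.$$
Since $\psi_0\le0$, this forces $\psi_0=0$ and $\psi_T=0$. No nontrivial multiplier exists, even among the finitely additive measures in $L_\infty(\Sigma)^*$. ∎

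## REFERENCES

[1] M. Bivas, N. Ribarska, and M. Valkov, *Properties of uniform tangent sets and Lagrange multiplier rule*, arXiv:1712.01540.

[2] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, AMS, Providence, RI, 1977.

[3] Yu. V. Egorov, *Necessary conditions for optimal control in Banach spaces*, Mat. Sb., 64 (1964), pp. 79–101 (in Russian).

[4] H. O. Fattorini, *A unified theory of necessary conditions for nonlinear nonconvex control systems*, Appl. Math. Optim., 15 (1987), pp. 141–185.

[5] D. H. Fremlin and M. Talagrand, *A decomposition theorem for additive set-functions, with applications to Pettis integrals and ergodic means*, Math. Z., 168 (1979), pp. 117–142.

[6] L. M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), pp. 111–114.

[7] H. Halkin, *On the necessary condition for optimal control of nonlinear systems*, J. Analyse Math., 12 (1964), pp. 1–82.

[8] V. M. Kadets and M. M. Popov, *On the Liapunov convexity theorem with applications to sign-embeddings*, Ukrainian Math. J., 44 (1992), pp. 1091–1098.

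[9] V. M. Kadets and G. Schechtman, *The Lyapunov theorem for $\ell_p$-valued measures*, St. Petersburg Math. J., 4 (1993), pp. 961–966.

[10] R. J. Kipka and Yu. S. Ledyaev, *Pontryagin maximum principle for control systems on infinite dimensional manifolds*, arXiv:1405.3996.

[11] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, *A Pontryagin maximum principle for infinite-dimensional problems*, SIAM J. Control Optim., 49 (2011), pp. 2155–2182.

[12] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[13] X. Liu, Q. Lü, H. Zhang, and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, arXiv:2102.00652.

[14] X. Liu, Q. Lü, and X. Zhang, *Finite codimensional controllability, and optimal control problems with endpoint state constraints*, arXiv:1810.01334.

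[15] E. Odell and H. P. Rosenthal, *A double-dual characterization of separable Banach spaces containing $\ell^1$*, Israel J. Math., 20 (1975), pp. 375–384.

[16] M. Popov and B. Randrianantoanina, *Narrow Operators on Function Spaces and Vector Lattices*, De Gruyter, Berlin, 2013.

[17] H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. USA, 71 (1974), pp. 2411–2413.

[18] M. Talagrand, *Pettis Integral and Measure Theory*, Mem. Amer. Math. Soc., 51 (1984), no. 307.

[19] J. J. Uhl, Jr., *The range of a vector-valued measure*, Proc. Amer. Math. Soc., 23 (1969), pp. 158–163.
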